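\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{exmp}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Jac}{\textnormal{J}_{\mathbf{W}}\varphi}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diam}{diam}

\title{Occam's Razor in Deep Monomial Networks \\ at Activation Degree Polynomial in Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters at which the Jacobian of a neural network loses rank are central to Singular Learning Theory. For fully-connected networks of width $D$ and depth $L$ with activation $z^r$, Kohn, Marchetti, Shabir, Shahverdi and Wang proved that these critical points are exactly the subnetworks, provided that $r>9(D(D-1))^{L-1}$. We replace this exponential condition by a polynomial one: $r\geq 4D^4(L+D^2)^2$ suffices. For fixed width, our bound is in fact polylogarithmic in the depth, and for weights without zero entries it does not depend on the depth. We also compute the rank of the Jacobian when neurons are disconnected from the output. The proof expands the Jacobian over paths of neurons, and compresses any linear relation among the exponentially many paths into a short one, to which Mason's Theorem applies.
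\end{abstract}

\section{Introduction}\label{sec:intro}
A neural architecture defines a map from weights to functions. Where the Jacobian of this map drops rank, gradient descent has fewer directions available, whatever the data and the loss. Such \emph{critical points} are regarded in Singular Learning Theory (SLT) as a source of implicit bias \cite{watanabe,wei}, and locating them shows which functions an architecture favors.

We consider deep fully-connected networks with activation $\sigma(z)=z^r$ \cite{kileel}. For these models, Kohn, Marchetti, Shabir, Shahverdi and Wang \cite[Theorem 5.1]{kohn} identified the critical points with the \emph{subnetworks}, i.e., the weights having an inactive or redundant neuron. They interpret this as a form of Occam's Razor. Their theorem assumes $r>9(D(D-1))^{L-1}$, where $D$ is the largest hidden width and $L$ is the depth. For a given activation, it therefore covers depths of order at most $\log r$.

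Our main result is that the same equivalence holds as soon as
\[
r\geq D^4(K+2D^2)^2,\qquad\text{where}\quad K\leq \min\left\{2L,\ (\lceil\log_2L\rceil+1)^{D-2}\right\}
\]
is an explicit sum of binomial coefficients. The required degree is thus polynomial in the size of the network. At fixed width $D\geq3$, the depths covered grow from $O(\log r)$ to $\exp(c_D\,r^{1/(2D-4)})$ for some $c_D>0$. A second, simpler bound handles small depths, so that the hypothesis of \cite{kohn} is weakened for all $D,L\geq2$. At width two it gives $r\geq3$ for every depth.

As in \cite{kohn}, the algebraic input is an inequality of Mason type. We apply it to a different sum. The Jacobian is a combination of high powers indexed by paths of neurons. There are exponentially many paths, while Mason's inequality only controls about $\sqrt r$ terms. We show that the paths in any relation fall into at most $D^2K$ groups, each with a large common factor, and treat each group as a single term.

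\section{Related Work}\label{sec:relwork}
\paragraph{Algebraic geometry of deep learning.}
The dimension and identifiability of monomial networks are studied in \cite{kileel,finkel,usevich,craciun}; see \cite{invitation} for the wider program. These works obtain degree bounds that do not involve the depth. However, they concern generic weights or the fibers of the parametrization, and neither determines the rank of the Jacobian at a prescribed point. To our knowledge, the exponential bound of \cite{kohn} is the best available for regularity at \emph{all} non-subnetworks. Related regularity results are known for polynomial residual networks \cite{dahlgren} and for $\tanh$ networks \cite{grohs}.

\paragraph{Vanishing sums of polynomials.}
Wronskian bounds for sums of powers go back to \cite{newman}, and many-term versions of Mason's Theorem appear in \cite{brownawell,vaserstein,debondt}. They are also used in identity testing for powering circuits \cite{shpilka}. Lemma \ref{lem:mason} is a standard inequality of this kind. The idea of using such an inequality to bound common factors of neurons is due to \cite[Lemma 5.3]{kohn}. Our Lemma \ref{lem:ratio} and Appendix \ref{app:small} build on it.

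\paragraph{Path expansions.}
Writing a network as a sum over paths is an established technique for ReLU networks, where the products of weights along paths describe the parameters up to rescaling \cite{stock,bona,verbockhaven}. The linear algebra in Proposition \ref{prop:kernel} is the monomial counterpart of that description. Our contribution is the linear independence of the polynomials attached to the paths.

\section{Background}
We follow the conventions of \cite{kohn}.

\subsection{Deep Monomial Networks}
Fix $L\geq2$ and widths $d_0,\dots,d_L$. We assume throughout that $d_0,\dots,d_{L-1}\geq2$, and set $D=\max_{1\leq l<L}d_l$. Weights $\W=(W_1,\dots,W_L)\in\mathcal W=\bigoplus_l\mathbb R^{d_l\times d_{l-1}}$ define the function
\[
f_\W=W_L\circ\sigma\circ\cdots\circ\sigma\circ W_1,
\]
where $\sigma$ raises each coordinate to the power $r$. The \emph{parametrization} is the map $\varphi\colon\W\mapsto f_\W$. Layers $1,\dots,L-1$ are \emph{hidden}, and a layer with a larger index is \emph{higher}. Each hidden neuron $v$, in layer $l$ say, computes a form of degree $r^{l-1}$ in the input $x$:
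\[
p_v=W_1[v,:]\,x\quad(l=1),\qquad p_v=\sum_aW_l[v,a]\,p_a^r\quad(l\geq2).
\]

\subsection{Subnetworks and Paths}
\begin{defn}
The weights $\W$ are \emph{separated} if, for each $l<L$, the rows of $W_l$ are nonzero and pairwise non-proportional. They are a \emph{subnetwork} if they are not separated, or if one of $W_2,\dots,W_L$ has a zero column. A neuron is \emph{visible} if it is an output, or is joined to an output by an ascending sequence of nonzero weights.
\end{defn}
This agrees with the notion of subnetwork in \cite{kohn}. Note that $\W$ is not a subnetwork exactly when it is separated and all hidden neurons are visible.

\begin{defn}
For $1\leq m<L$, a \emph{path} of length $m$ is a sequence $\pi=(\pi_m,\dots,\pi_1)$, where $\pi_l$ is a neuron of layer $l$. Its \emph{edges} carry the weights $W_l[\pi_l,\pi_{l-1}]$, $2\leq l\leq m$. The path is \emph{connected} if none of these vanishes, and \emph{admissible} if at most one does. We write $Q_\pi=p_{\pi_m}\cdots p_{\pi_1}$.
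\end{defn}

\section{Motivation: Criticalities, and the Role of Depth}
The weights $\W$ are \emph{regular} if $\rk\Jac$ equals its maximum over $\mathcal W$, and \emph{critical} otherwise. Pulling back a Riemannian metric from function space gives a matrix of the same rank as $\Jac$. Critical points are therefore the weights where this metric, the basic object of SLT, is more degenerate than the rescaling symmetries require.

The proof of regularity in \cite{kohn} compares the degree of the last hidden neurons with the degree left after removing their common factors. The resulting estimate loses a constant factor per layer. Some loss of this kind does occur.

\begin{exmp}
Let every hidden layer compute three forms $(b,u,u+b)$, starting from $b=x_2$ and $u=x_1$, with the recursion $b'=b^r$ and $u'=(u+b)^r-u^r$. These weights are separated. In layer $l$ the forms have degree $r^{l-1}$, while $u/b$ is a polynomial of degree $(r-1)^{l-1}$ in $x_1/x_2$. Hence, the proportion of zeros that are not common to all three neurons decays exponentially with $l$.
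\end{exmp}

For this reason, our main argument never compares with the full degree $r^{l-1}$. It measures everything against the degree that remains in the relation under study.

\section{Main Result}\label{sec:main}
Set $q=\lceil\log_2L\rceil$ and
\[
K=\sum_{i=0}^{D-2}\binom qi,\qquad r_1=D^4(K+2D^2)^2,\qquad r_2=(D-1)^{L-1}+(L-1)D(D-2)+2.
\]

\begin{thm}\label{thm:main}
Suppose that $r\geq\min\{r_1,r_2\}$, and let $\W\in\mathcal W$.
\begin{enumerate}
\item[(i)] $\W$ is critical if and only if it is a subnetwork.
\item[(ii)] If $\W$ is separated and has $b_l$ visible neurons in layer $l$, then
\[
\rk\Jac=d_Ld_{L-1}+\sum_{l=1}^{L-1}b_l(d_{l-1}-1).
\]
\end{enumerate}
If $W_2,\dots,W_{L-1}$ have no zero entries, both conclusions also hold whenever $r\geq4D^8$.
\end{thm}

We have $K\leq2^q<2L$ and $K\leq(q+1)^{D-2}$, which gives the bounds announced in Section \ref{sec:intro}. Each of the three summands of $r_2$ is at most $(D(D-1))^{L-1}$, so our threshold is always smaller than that of \cite{kohn}.

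\begin{rmk}\label{rmk:lower}
Statement (i) fails for the architecture $(2,D,1)$ when $r\leq2D-2$. Indeed, take separated weights with exactly one vanishing output weight. By Hermite interpolation, the Jacobian has rank $\min\{2D-1,r+1\}=r+1$, so this subnetwork is regular. In particular, the value $r_2=3$ for $D=2$ is the best bound valid for all architectures of that width.
\end{rmk}

We work over $\mathbb C$. This covers real weights, since the rank of a real matrix does not change over $\mathbb C$ and real weights are Zariski dense. The goal is to prove that the powers $Q_\pi^{r-1}$ of admissible paths are independent over linear forms (Proposition \ref{prop:indep}).

\paragraph{Heights and Mason's inequality.}
The \emph{height} of a finite family $\mathcal F$ of nonzero binary forms of a common degree $N$ is
\[
H(\mathcal F)=N-\deg\gcd\mathcal F,\qquad H(\emptyset)=0.
\]
It is monotone under inclusion, and vanishes exactly when all members are proportional. The family of products $\mathcal F\mathcal G$ has height $H(\mathcal F)+H(\mathcal G)$. If $\mathcal F$ and $\mathcal G$ share a member, both gcds divide that member, and so
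\begin{equation}\label{eq:union}
H(\mathcal F\cup\mathcal G)\leq H(\mathcal F)+H(\mathcal G).
\end{equation}
For a quotient $g=U/V$ of forms of equal degree, we put $H(g)=H(U,V)$. This is the degree of $g$ as a rational function on $\mathbb P^1$. Thus $H(gg')\leq H(g)+H(g')$, and $H(g^k)=|k|H(g)$ for $k\in\mathbb Z$.

We call $U_1+\dots+U_n=0$, with $n\geq2$, a \emph{circuit} if it is, up to a scalar, the only linear relation among the $U_i$. Any vanishing sum of nonzero forms yields a circuit, by choosing a minimal dependent subfamily and rescaling its members by nonzero constants.

\begin{lemm}\label{lem:mason}
Let $\sum_{i=1}^nc_iG_i^s=0$ be a circuit, where $c_i,G_i$ are binary forms and all terms have degree $N$.
\begin{enumerate}
\item[(a)] If $\gcd(G_1,\dots,G_n)=1$, then $N\leq\sum_i\deg c_i+(n-2)\sum_i\deg G_i$.
\item[(b)] If all $c_i$ have degree $C$, then $(s-n(n-2))\,H(G_1,\dots,G_n)\leq(n-1)C$.
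\end{enumerate}
\end{lemm}
\begin{proof}
(a) Dehomogenize so that no term vanishes at infinity. Up to sign, the Wronskian of any $n-1$ terms is the same nonzero polynomial, of degree at most $(n-1)N$. At a point $t$, compute it by omitting a term with $G_i(t)\neq0$. It involves derivatives of order at most $n-2$, so it vanishes at $t$ to order at least $(s-n+2)\sum_j\operatorname{ord}_tG_j$. Hence $(s-n+2)\sum_j\deg G_j\leq(n-1)N$. Now substitute $s\sum_j\deg G_j=nN-\sum_j\deg c_j$.

(b) Divide the $G_i$ by their gcd, and apply (a) with $N=sH(G_1,\dots,G_n)+C$.
\end{proof}

\emph{From here through Lemma \ref{lem:group}, we assume that $d_0=2$, $D\geq3$, $r\geq4D^8$, and that $\W$ is separated.}

\paragraph{Short relations among neurons.}
Introduce a variable $y_a$ for each hidden neuron $a$. Put $\lambda_v=\sum_aW_l[v,a]y_a$ for $v$ in a hidden layer $l\geq2$, and $\lambda_v=p_v$ in layer $1$. These are nonzero, pairwise non-proportional linear forms in $\mathbb C[x,y]$. We write $P(p^r)$ for the result of substituting $y_a=p_a^r$ into $P$, so that $p_v=\lambda_v(p^r)$. A monomial $y^I=y_{v_1}\cdots y_{v_k}$ has \emph{type} $(l_1,\dots,l_k)$ if $v_i$ lies in layer $l_i$. We set $p^I=p_{v_1}\cdots p_{v_k}$.

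\begin{lemm}\label{lem:short}
Fix a type $(l_1,\dots,l_k)$ with $k\leq4$.
\begin{enumerate}
\item[(a)] The forms $p^I$ of distinct monomials of this type are nonzero and pairwise non-proportional.
\item[(b)] Let $P=\sum_Ic_Iy^I$, where the monomials have this type and the $c_I$ are binary forms of a common degree at most $4$. If $P(p^r)=0$, then $P=0$.
\end{enumerate}
\end{lemm}
\begin{proof}
For a given type, (a) implies (b). Otherwise, there is a circuit with $n\leq D^4$ terms, and Lemma \ref{lem:mason}(b) gives $r\leq n(n-2)+4(n-1)\leq2D^8$.

We prove (a) by induction on $\sum_il_i$, the empty type being trivial. Suppose that $\prod_ip_{v_i}=c\prod_ip_{v_i'}$, where $c\in\mathbb C$ may be zero. Then $P=\prod_i\lambda_{v_i}-c\prod_i\lambda_{v'_i}$ satisfies $P(p^r)=0$. It has the shape required in (b), for the type formed by the $l_i-1$ with $l_i\geq2$. By induction, $P=0$. Unique factorization shows that $c\neq0$ and that the two monomials coincide.
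\end{proof}

\begin{lemm}\label{lem:ratio}
Let $F$ and $G$ each be a product of at most two forms $\lambda_v$ from layers $\geq2$, with no $v$ used in both. Let $y^I$ and $y^J$ range over the monomials of $F$ and of $G$, respectively, and let $n$ be the sum of their numbers. Suppose that $Y,Z$ are nonzero binary forms such that
\[
g=\frac{Y^rF(p^r)}{Z^rG(p^r)}
\]
is a quotient of forms of equal degree. Then the family of all $Yp^I$ and $Zp^J$ has height at most $nH(g)/r$.
\end{lemm}
\begin{proof}
Write $g=c/c'$ in lowest terms. Expanding $c'Y^rF(p^r)-cZ^rG(p^r)=0$ into monomials gives a vanishing sum of $n$ terms, which we claim is a circuit. Any linear relation among these terms reads $c'Y^rF_1(p^r)=cZ^rG_1(p^r)$, where $F_1$ and $G_1$ only involve monomials of $F$ and of $G$, respectively. Hence $(F_1G-FG_1)(p^r)=0$, and Lemma \ref{lem:short}(b) gives $F_1G=FG_1$. As $F$ and $G$ are coprime, $(F_1,G_1)$ is a scalar multiple of $(F,G)$, proving the claim.

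Since $n\leq2D^2$, we have $r\geq n^3$, and so $r-n(n-2)\geq r(n-1)/n$. We conclude by Lemma \ref{lem:mason}(b), with $C=H(g)$.
\end{proof}

For a set $S$ of neurons in one hidden layer, write $H(S)=H(p_v\colon v\in S)$. Put $\rho(v,v')=H(p_v/p_{v'})$. By Lemma \ref{lem:short}(a), $\rho$ is an integer-valued metric on each layer. By \eqref{eq:union},
\begin{equation}\label{eq:diam}
\diam S\leq H(S)\leq(D-1)\max_{v\in S}\rho(v,v_0)\qquad\text{for every }v_0\in S.
\end{equation}
The \emph{parents} of $v$ in layer $l\geq2$ are the neurons $a$ with $W_l[v,a]\neq0$. Neurons of layer $1$ have no parents. Let $\partial S$ be the set of parents of members of $S$, and $\partial^iS$ its iterates. We use the constants
\[
\eta=\frac{2D}r,\qquad\kappa=\frac{2D^2}r,\qquad B=\frac r{4D^3},
\]
and note that $\eta$, $\kappa$ and $1/B$ are at most $D^{-5}$.

Let $S$ lie in a layer $\geq2$, with $|S|\geq2$. Then $|\partial S|\geq2$ by separation, and
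\begin{equation}\label{eq:growth}
H(S)\leq rH(\partial S),\qquad\diam\partial S\leq\eta\diam S.
\end{equation}
The first inequality holds because $\gcd(p_a\colon a\in\partial S)^r$ divides $p_v$ for all $v\in S$. For the second, any two members of $\partial S$ lie in $\partial\{v,v'\}$ for some distinct $v,v'\in S$, and Lemma \ref{lem:ratio} applies to $F=\lambda_v$, $G=\lambda_{v'}$, $Y=Z=1$, with $n\leq2D$. Summing a geometric series and using \eqref{eq:diam}, we get
\begin{equation}\label{eq:geom}
\sum_{i\geq1}H(\partial^iS)\leq\frac{(D-1)\eta}{1-\eta}\diam S\leq\kappa\diam S\qquad\text{whenever }|S|\geq2.
\end{equation}
Finally, define
\[
w(v)=H(\partial v),\qquad\Omega(v)=\sum_{i\geq1}H(\partial^iv).
\]
We say that $v$ is \emph{branching} if it has at least two parents, or equivalently if $w(v)\geq1$. In that case, \eqref{eq:geom} gives $\Omega(v)\leq(1+\kappa)w(v)$. Every parent $a$ of a neuron $v$ satisfies $\Omega(a)\leq\Omega(v)$, with equality if it is the only parent.

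\paragraph{Comparing two paths.}
The factors of $Q_\pi/Q_{\pi'}$ from different layers could largely cancel each other. The next lemma shows that the height of the quotient nevertheless controls the ancestors of every neuron involved.

\begin{lemm}\label{lem:key}
Let $\pi\neq\pi'$ be admissible paths of the same length, and $g=Q_\pi/Q_{\pi'}$. Then $H(g)\geq1$, and every neuron $v$ lying on exactly one of the two paths satisfies $\Omega(v)\leq3D^2H(g)/r$.
\end{lemm}
\begin{proof}
Call $(E,E')$ a \emph{pair} if $E,E'$ are disjoint nonempty sets of hidden neurons that meet the same layers, each has at most one neuron per layer, and each is contained in a union of two connected paths. Since every neuron above layer $1$ has a parent, an admissible path is contained in a union of two connected paths. Thus $(\pi\setminus\pi',\pi'\setminus\pi)$ is a pair. We prove both assertions for every pair, with
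\[
g=\prod_{v\in E}p_v\Big/\prod_{v\in E'}p_v
\]
and $v\in E\cup E'$, by induction on the highest layer met.

Fix two connected paths covering $E$ and two covering $E'$. Assign each neuron of $E$, and of $E'$, to one of its two paths that contains it. For $v$ above layer $1$, let $v^-$ be the next neuron on the assigned path, and put $z_v=p_v/p_{v^-}^r$. Numerator and denominator are divisible by $\gcd(p_a\colon a\in\partial v)^r$, so $H(z_v)\leq rw(v)$.

Discard the neurons of layer $1$ from $E$ and $E'$, replace every other $v$ by $v^-$, and remove the neurons that now lie in both sets. The result is either a lower pair, with quotient $g^-$, or empty, in which case we put $g^-=1$. We have
\begin{equation}\label{eq:shift}
g=(g^-)^r\,z_0\prod_vz_v^{\pm1},
\end{equation}
where $z_0$ is the contribution of layer $1$. It is a quotient of non-proportional linear forms if the pair meets layer $1$, and equals $1$ otherwise. Let $\mu=\max_{v\in E\cup E'}w(v)$.

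\textbf{Case 1: $\mu=0$.} If the pair only meets layer $1$, then $H(g)=1$ and $\Omega(v)=0$, as desired. Otherwise, each $v$ above layer $1$ has $v^-$ as its only parent, so $z_v$ is constant and $\Omega(v)=\Omega(v^-)$. By separation, distinct such neurons have distinct parents, so no $v^-$ is removed. By induction $H(g^-)\geq1$, and \eqref{eq:shift} gives $H(g)\geq rH(g^-)-1\geq H(g^-)$. Both assertions follow from the inductive hypothesis.

\textbf{Case 2: $\mu\geq1$.} On each of the four paths, mark the highest branching neuron assigned to it, if there is one. If $u$ is marked, a neuron $v$ lying $i$ layers below $u$ on the same path has $\partial v\subseteq\partial^i(\partial u)$. Therefore, \eqref{eq:geom} gives
\begin{equation}\label{eq:unmarked}
\sum_{v\text{ unmarked}}w(v)\leq4\kappa\mu.
\end{equation}
Let $F$ be the product of the $\lambda_u$ over the marked $u\in E$, and let $Y$ be the product of the $p_{v^-}$ over the unmarked $v\in E$ above layer $1$. Define $G$ and $Z$ in the same way from $E'$. Then
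\[
g=z\,\frac{Y^rF(p^r)}{Z^rG(p^r)},\qquad z=z_0\prod_{v\text{ unmarked}}z_v^{\pm1},\qquad H(z)\leq1+4r\kappa\mu\leq9D^2\mu.
\]
By \eqref{eq:unmarked}, some marked $u$ has $w(u)=\mu$. Say that $u\in E$. The other factor of $F$, if any, comes from a different layer. Hence $F$ contains all the monomials $y_ay^I$, $a\in\partial u$, for some fixed $y^I$. The family in Lemma \ref{lem:ratio} thus has height at least $\mu$, and that lemma, applied to $g/z$, yields
\[
r\mu\leq2D^2\left(H(g)+9D^2\mu\right).
\]
Since $18D^4\leq r/18$, we obtain $\mu\leq\frac{36}{17}D^2H(g)/r$, and so
\begin{equation}\label{eq:mu}
(1+\kappa)\mu\leq3D^2H(g)/r.
\end{equation}
This proves that $H(g)\geq1$, and gives the bound on $\Omega(v)$ for branching $v$.

It remains to treat a neuron $v$ with exactly one parent, so that $\Omega(v)=\Omega(v^-)$. If $v^-$ was removed, it is also a parent of the other neuron $v'\in E\cup E'$ in the layer of $v$. By separation $v'$ is branching, and $\Omega(v^-)\leq\Omega(v')$ gives the bound. If $v^-$ was not removed, then $\Omega(v^-)\leq3D^2H(g^-)/r$ by induction. This suffices, because \eqref{eq:shift}, \eqref{eq:unmarked} and \eqref{eq:mu} imply
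\[
rH(g^-)\leq H(g)+1+4r(1+\kappa)\mu\leq(2+12D^2)H(g)\leq rH(g).\qedhere
\]
\end{proof}

\paragraph{Grouping paths.}
We now bound the number of neurons, over all layers, whose distance from a fixed path has a given order of magnitude. This is the only step in which the depth enters. The counting is by the recursion familiar from the Sauer--Shelah Lemma.

\begin{lemm}\label{lem:scale}
Let $\alpha$ be a connected path of length $m$. For $u$ in a layer $l\leq m$, put $\Delta(u)=\rho(u,\alpha_l)$. For every $R>0$, at most $(D-1)K$ neurons satisfy $R/B<\Delta(u)\leq R$.
\end{lemm}
\begin{proof}
Let $A$ be the set of layers containing such a neuron. It suffices to show that $|A|\leq K$. Call a sequence of integers $l_0<l_1<\cdots$ \emph{doubling} if $l_{i+1}-l_0\geq2(l_i-l_0)$ for all $i$.

Suppose that $A$ contains a doubling sequence $l_0,\dots,l_{D-1}$, with corresponding neurons $u_i$. Put $t_i=l_i-l_0$. The set $T_i=\partial^{t_i}\{u_i,\alpha_{l_i}\}$ lies in layer $l_0$ and contains $\alpha_{l_0}$. Let $a_i\in T_i$ maximize $\Delta$. By \eqref{eq:diam} and \eqref{eq:growth},
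\[
\frac{r^{-t_i}R}{BD}<\frac{H(T_i)}D\leq\Delta(a_i)\leq\eta^{t_i}R.
\]
Now $1/(BD)=r\eta^2\leq1$, and we claim that $\eta^{t_{i+1}}\leq r^{-t_i}\,r\eta^2$. For $i=0$, this follows from $t_0=0$, $t_1\geq1$ and $r\eta\geq1$. For $i\geq1$, it follows from $r^{t_i}\eta^{t_{i+1}}\leq(r\eta^2)^{t_i}\leq r\eta^2$. Hence $\Delta(a_0)>\dots>\Delta(a_{D-1})>0$. Together with $\alpha_{l_0}$, this gives $D+1$ distinct neurons in one layer, which is impossible.

Since $A$ has diameter less than $2^q$, it is now enough to prove the following: a set of integers of diameter less than $2^j$, with no doubling sequence of $k+2$ terms, has at most $\sum_{i\leq k}\binom ji$ elements. If $j=0$ or $k=0$, the set has at most one element. Otherwise, we may assume that its minimum $a$ and maximum $b$ are distinct. Split the set into the elements $\leq(a+b)/2$ and the rest. Both parts have diameter less than $2^{j-1}$. A doubling sequence $l_0,\dots,l_i$ in the lower part can be extended by $b$, since $b+l_0\geq a+b\geq2l_i$. So the lower part has no doubling sequence of $k+1$ terms. By induction on $j$, the size of the set is at most
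\[
\sum_{i\leq k-1}\binom{j-1}i+\sum_{i\leq k}\binom{j-1}i=\sum_{i\leq k}\binom ji.\qedhere
\]
\end{proof}

For a set $\cC$ of paths of the same length, write $H(\cC)=H(Q_\pi\colon\pi\in\cC)$. Since heights add under products of families,
\begin{equation}\label{eq:layers}
H(\cC)\leq\sum_jH(\{\pi_j\colon\pi\in\cC\}).
\end{equation}

\begin{lemm}\label{lem:group}
Let $\cC$ be a set of at least two admissible paths of length $m$, and $h=H(\cC)$. Then $h\geq1$, and $\cC$ has a partition into nonempty groups $\cC_1,\dots,\cC_n$ such that
\[
2\leq n\leq D^2K,\qquad\sum_iH(\cC_i)\leq10D^5Kh/r.
\]
If all the paths are connected, the upper bounds can be replaced by $D$ and $3D^3h/r$.
\end{lemm}
\begin{proof}
Deleting a top neuron common to all the paths changes no height. So we may assume that $\pi_m$ is not constant on $\cC$. Our groups will always have constant $\pi_m$, which ensures $n\geq2$. Put $\tau=3D^2h/r$. By Lemma \ref{lem:key}, $h\geq1$, and every neuron lying on some but not all of the paths has $\Omega\leq\tau$. If all the paths are connected, we group them by $\pi_m$. By \eqref{eq:layers}, each group has height at most $\Omega(\pi_m)\leq\tau$, proving the last assertion. In general, there are two cases.

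\textbf{Case 1: some path contains a neuron $u$ with $\Omega(u)>\tau$.} Choose $u$ as high as possible. It lies on every path, and hence below layer $m$. On any path, the neuron just above $u$ has $\Omega\leq\tau$, so $u$ is not one of its parents. Thus, the unique vanishing edge of every path lies just above $u$. Let $k$ be the highest layer below $u$ in which the paths do not all agree. Group the paths by $(\pi_m,\pi_k)$, or by $\pi_m$ if there is no such layer. There are at most $D^2$ groups. By \eqref{eq:layers}, each has height at most $\Omega(\pi_m)+\Omega(\pi_k)\leq2\tau$, where the second summand is omitted if $k$ does not exist. The total is at most $6D^4h/r$.

\textbf{Case 2: all neurons on the paths have $\Omega\leq\tau$.} Fix a top neuron $v$ occurring in $\cC$, choose a connected path $\alpha$ with $\alpha_m=v$, and define $\Delta$ as in Lemma \ref{lem:scale}. We partition the paths $\pi\in\cC$ with $\pi_m=v$. Let $u_\pi$ be the lower end of the vanishing edge of $\pi$, with $u_\pi=v$ if $\pi$ is connected. Let $l$ be its layer. Then
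\begin{equation}\label{eq:where}
\pi_j,\alpha_j\in
\begin{cases}
\partial^{l-j}\{u_\pi,\alpha_l\}&\text{if }u_\pi\neq\alpha_l\text{ and }j\leq l,\\
\partial^{m-j}v&\text{otherwise.}
\end{cases}
\end{equation}
Separating the factor of layer $l$ in $Q_\pi/Q_\alpha$ from the others and using \eqref{eq:geom}, we get
\begin{equation}\label{eq:approx}
\left|H(Q_\pi/Q_\alpha)-\Delta(u_\pi)\right|\leq\sum_{j\neq l}\rho(\pi_j,\alpha_j)\leq\tau+\kappa\Delta(u_\pi).
\end{equation}
Let $R=\max_\pi\Delta(u_\pi)$. Call $\pi$ \emph{far} if $\Delta(u_\pi)>R/B$, and \emph{near} otherwise. We group the far paths by $u_\pi$. By Lemma \ref{lem:scale}, this gives at most $(D-1)K$ groups. By \eqref{eq:layers}, each has height at most $\Omega(v)+\Omega(u_\pi)\leq2\tau$.

The near paths, if there are any, form one further group. In that case, apply \eqref{eq:approx} to a near path and to a path attaining $R$. The quotient of their forms has height at most $h$, so
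\[
(1-\kappa)R-\tau\leq h+(1+\kappa)R/B+\tau.
\]
Since $\kappa$, $1/B$ and $\tau/h$ are less than $1/100$, this gives $R\leq2h$. All the sets in \eqref{eq:where} belonging to layer $j$ contain $\alpha_j$. Hence, by \eqref{eq:layers}, \eqref{eq:union} and \eqref{eq:geom}, the near group has height at most
\[
\tau+(1+\kappa)\sum_{0<\Delta(u)\leq R/B}\Delta(u)\ \leq\ \tau+(1+\kappa)\frac{(D-1)KR}{B-1}\ \leq\ \tau+\frac{DKR}B\ \leq\ \tau+\frac{8D^4Kh}r.
\]
The first inequality is Lemma \ref{lem:scale}, applied to each interval $(R/B^{i+1},R/B^i]$ with $i\geq1$. The second uses $\kappa+1/B\leq1/D$.

There are at most $D$ choices of $v$. Thus $n\leq D((D-1)K+1)\leq D^2K$, and
\[
\sum_iH(\cC_i)\leq2\tau n+\frac{8D^5Kh}r\leq\frac{(6D^4+8D^5)Kh}r\leq\frac{10D^5Kh}r.\qedhere
\]
\end{proof}

\paragraph{The kernel of the Jacobian.}
We drop the standing assumptions. For the rest of this section, we assume that either $r\geq\min\{r_1,r_2\}$, or $r\geq4D^8$ and $W_2,\dots,W_{L-1}$ have no zero entries.

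\begin{prop}\label{prop:indep}
Let $\W$ be separated. Suppose that $\sum_\pi\xi_\pi Q_\pi^{r-1}=0$, where $\pi$ ranges over the admissible paths of length $L-1$ and the $\xi_\pi$ are linear forms in $x$. Then all $\xi_\pi$ vanish.
\end{prop}
\begin{proof}
Restrict the input to a general two-dimensional subspace. The weights remain separated, and nonzero $\xi_\pi$ remain nonzero. So we may assume $d_0=2$. The case $r\geq r_2$, which includes $D=2$, is Lemma \ref{lem:small}. In the remaining cases $D\geq3$ and $r\geq4D^8$, so the lemmas above apply.

If the statement fails, we may assume that $\sum_{\pi\in\cC}\xi_\pi Q_\pi^{r-1}=0$ is a circuit. Let $h$ and $\cC_1,\dots,\cC_n$ be given by Lemma \ref{lem:group}. Put $G=\gcd(Q_\pi\colon\pi\in\cC)$ and $G_i=\gcd(Q_\pi/G\colon\pi\in\cC_i)$. Then $\gcd(G_1,\dots,G_n)=1$ and $\deg G_i\leq h$. We can write
\[
\sum_{\pi\in\cC_i}\xi_\pi(Q_\pi/G)^{r-1}=c_iG_i^{r-1},\qquad\deg c_i=(r-1)H(\cC_i)+1.
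\]
These $n$ forms have degree $(r-1)h+1$. They form a circuit, since a linear relation among them is also one among the original terms. Lemma \ref{lem:mason}(a) gives
\[
(r-1)h+1\leq(r-1)\sum_iH(\cC_i)+n+n(n-2)h.
\]
As $h\geq1$, it follows that
\[
r<\frac rh\sum_iH(\cC_i)+n^2\leq10D^5K+D^4K^2\leq r_1.
\]
This is a contradiction if $r\geq r_1$. If $W_2,\dots,W_{L-1}$ have no zero entries, all paths are connected, and we obtain instead $r<3D^3+D^2$, contradicting $r\geq4D^8$.
\end{proof}

A \emph{rescaling direction} is a tuple $\M=(M_1,\dots,M_L)$ with $M_l=\Lambda_lW_l-rW_l\Lambda_{l-1}$, where the $\Lambda_l$ are diagonal matrices and $\Lambda_0$, $\Lambda_L$ are zero. These directions are tangent to the rescalings of neurons, so they always lie in $\ker\Jac$.

\begin{prop}\label{prop:kernel}
Let $\W$ be separated. Then $\M\in\ker\Jac$ if and only if $\M$ agrees with a rescaling direction on the rows of all visible neurons.
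\end{prop}
\begin{proof}
Let $p^{(l)}$ be the vector of forms in layer $l$, with $p^{(L)}=f_\W$, and let $P_l$ be the diagonal matrix of their $(r-1)$-th powers. Denoting by a dot the derivative in the direction $\M$, we have
\[
p^{(l+1)}=W_{l+1}P_l\,p^{(l)},\qquad\dot p^{(l+1)}=M_{l+1}P_l\,p^{(l)}+rW_{l+1}P_l\,\dot p^{(l)}.
\]
Unrolling this recursion, the component of $\Jac(\M)$ at an output $v_L$ is
\[
\sum_{\pi=(v_{L-1},\dots,v_1)}Q_\pi^{r-1}\sum_{v_0}\Psi(v_L,\dots,v_0)\,x_{v_0},
\]
where
\[
\Psi(v_L,\dots,v_0)=\sum_{l=1}^Lr^{L-l}M_l[v_l,v_{l-1}]\prod_{k\neq l}W_k[v_k,v_{k-1}].
\]
The rows of $\M$ at invisible neurons do not contribute to $\Psi$, which proves the `if' direction.

Conversely, let $\M\in\ker\Jac$. The coefficient $\Psi$ vanishes automatically when $\pi$ is not admissible. By Proposition \ref{prop:indep}, it therefore vanishes on every sequence $(v_L,\dots,v_0)$. By separation, every hidden neuron is reached from an input through nonzero weights.

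Let $v$ be a visible neuron in layer $l$. If $W_l[v,a]=0$, extend this edge to a sequence from an input to an output with no other vanishing weight. Then $\Psi=0$ gives $M_l[v,a]=0$.

Next, label each edge of nonzero weight by $r^{L-l}M_l[v,a]/W_l[v,a]$. The equation $\Psi=0$ says that the labels sum to zero along every route of such edges from an input to an output. For a visible hidden neuron $v$, let $\phi(v)$ be the sum of the labels along a route from an input to $v$. This does not depend on the route, as one sees by appending a fixed route from $v$ to an output. Put $\phi=0$ at all other neurons. For every visible $v$ in a layer $l\geq1$ and every $a$ in layer $l-1$, we then have
\[
r^{L-l}M_l[v,a]=(\phi(v)-\phi(a))\,W_l[v,a].
\]
This is the assertion, with $\Lambda_l[v,v]=\phi(v)/r^{L-l}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Proposition \ref{prop:kernel}, only the entries of the $\Lambda_l$ at visible hidden neurons matter. They are determined by $\M$, layer by layer, because the corresponding rows of $\W$ are nonzero. The rows of $\M$ at invisible neurons are free. Hence the kernel has dimension $\sum_{l=1}^{L-1}\left(b_l+(d_l-b_l)d_{l-1}\right)$, which proves (ii).

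In particular, the rank at a non-subnetwork is $\dim\mathcal W-N$, where $N=\sum_{l=1}^{L-1}d_l$. Non-subnetworks without zero entries form a nonempty Zariski-open set, so this is the maximal rank. This proves that non-subnetworks are regular.

That subnetworks are critical is observed in \cite{kohn}; we include a direct argument. Since $d_l\geq2$ for all hidden layers, every subnetwork lies in an irreducible variety of one of two kinds, for some $l<L$: a given column $v$ of $W_{l+1}$ vanishes, or two given rows $v,v'$ of $W_l$ are linearly dependent. Criticality is a closed condition, so it suffices to consider a general point of such a variety. There, all rows of $W_1,\dots,W_{L-1}$ are nonzero. Hence the rescaling directions span a space of dimension $N$, and the lowest nonzero component of each of them has the form $\Lambda_kW_k$.

For the first kind, let $\M$ have a single nonzero row $M_l[v,:]$, not proportional to $W_l[v,:]$. This is possible since $d_{l-1}\geq2$. For the second kind, write $W_l[v,:]=cW_l[v',:]$, and let $\M$ have a single nonzero row, lying in $M_{l+1}$ and equal to $e_v-c^re_{v'}$. At a general point, it is not proportional to the corresponding row of $W_{l+1}$. In both cases $\M$ lies in the kernel and is not a rescaling direction. So the kernel has dimension greater than $N$, and the point is critical.
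\end{proof}

\section{Conclusions and Future Work}
We have shown that critical points and subnetworks of a deep monomial network coincide once the activation degree exceeds a polynomial in the width and the depth. At fixed width, a polylogarithmic function of the depth is enough.

For $D\geq3$, we have not obtained a bound that is independent of the depth and valid for all weights. The remaining dependence comes from Lemma \ref{lem:scale}: perturbing zero weights can bring neurons from many layers into one relation, all at the same scale. The dependence on the width also leaves room. The term $D^8$ comes from the products of four neurons in Lemma \ref{lem:short}, while the obstruction in Remark \ref{rmk:lower} is only linear in $D$. We do not know whether $r\geq2D-1$ suffices at every depth.

\appendix
\section{The Bound for Small Depth or Width}\label{app:small}
The following argument has the structure of \cite[Lemmas 5.3 and 5.4]{kohn}. Using Lemma \ref{lem:mason}(b) reduces the loss per layer from $D(D-1)$ to $D-1$.

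\begin{lemm}\label{lem:small}
Let $d_0=2$, $r\geq r_2$, and let $\W$ be separated. If $\sum_\pi\xi_\pi Q_\pi^{r-1}=0$, where $\pi$ ranges over all paths of length $m<L$ and the $\xi_\pi$ are linear forms, then all $\xi_\pi$ vanish.
\end{lemm}
\begin{proof}
Put $e=D(D-2)$ and $\theta=(r-e)/(D-1)>0$. We first show that the forms of each hidden layer $l$ are nonzero, and that $H(p_v/p_{v'})\geq\theta^{l-1}$ for distinct $v,v'$ in that layer. This is clear for $l=1$. Assume it for layer $l$. By Lemma \ref{lem:mason}(b) with $C=0$, the powers $p_a^r$ of that layer are linearly independent. Hence the forms of layer $l+1$ are nonzero and pairwise non-proportional. For distinct $v,v'$ in layer $l+1$, write $p_v/p_{v'}=c/c'$ in lowest terms. Then
\[
\sum_a\left(W_{l+1}[v,a]\,c'-W_{l+1}[v',a]\,c\right)p_a^r=0.
\]
Not all coefficients vanish, since $c$ and $c'$ are linearly independent. Extracting a circuit, which has at most $D$ terms, Lemma \ref{lem:mason}(b) gives $(r-e)\theta^{l-1}\leq(D-1)\deg c$. Thus $H(p_v/p_{v'})=\deg c\geq\theta^l$.

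We now induct on $m$. Write the relation as $\sum_vc_vp_v^{r-1}=0$, where $v$ ranges over layer $m$ and $c_v=\sum_{\pi_m=v}\xi_\pi(Q_\pi/p_v)^{r-1}$ is a form of degree $r^{m-1}$. If some $c_v$ is nonzero, Lemma \ref{lem:mason}(b), applied to a circuit, gives $(r-1-e)\theta^{m-1}\leq(D-1)r^{m-1}$. By Bernoulli's inequality,
\[
r-1-me\leq(r-1-e)\left(1-\frac er\right)^{m-1}\leq(D-1)^m,
\]
which contradicts $r\geq r_2$. So all $c_v$ vanish. For $m=1$ this is the assertion, and for $m>1$ we apply the inductive hypothesis to each $c_v$.
\end{proof}

\end{document}
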